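# A Square-Root Law for the Simulation Cost of Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bounded-variance algorithm of Dagum and Luby approximates the probability of $k$ findings in a belief network from about $\sigma^k$ simulations, where $\sigma$ is the local variance bound. We ask how many simulations are needed if an algorithm may simulate individual nodes and recombine the results.

Suppose that each hidden node influences at most $D$ findings. We prove that, for all $D$ and $k$, the optimal worst-case exponent of $\sigma$ is within 1 of $\sqrt{(D-1)k}$. The upper bound holds at every depth and in-degree. The lower bound is unconditional, and holds for two-level binary networks. The exponent $k$ is optimal for a given graph if and only if one hidden node influences every finding.

We also let $k$ grow. Polynomially many simulations suffice for a class of graphs exactly when the overlaps among the findings form graphs of bounded block number. Our bounds count calls to the network's conditional distributions, and not the arithmetic between calls.

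**Keywords:** Bayesian inference, belief networks, likelihood weighting, query complexity

## 1 Simulation Algorithms

A belief network specifies a joint distribution through one local mechanism per variable. Inference in these networks is **NP**-hard, whether exact [7] or approximate [9], and it is often carried out by simulation. Likelihood weighting [13, 19] fixes the observed nodes, samples the others, and averages the likelihood of the observations. Dagum and Luby [10] combined this method with a stopping rule from [8]. If each of $k$ likelihoods varies by a factor of at most $\sigma$, their *bounded-variance algorithm* needs an expected $O(\sigma^k\epsilon^{-2}\ln(2/\delta))$ samples.

The optimality theory of [8], like the lower bounds for importance sampling in [4], concerns independent samples of a single random variable. A belief network offers more, because its nodes can be simulated separately. We study the following problem.

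INSTANCE: A directed acyclic graph $G$ on $n$ finite-valued nodes; a set of *findings* $\mathcal W=\{W_1,\dots,W_k\}$ with values $w$; numbers $0<\epsilon,\delta<1$; and numbers $\sigma\ge2$ and $l_i>0$ such that, for all values of the parents $\pi(W_i)$,
$$l_i\le \mathbf{Pr}[W_i=w_i\mid\pi(W_i)]\le\sigma l_i .$$
The other nodes are *hidden*, and their conditional probabilities are unrestricted.

CALL: The algorithm names a node and values for its parents. For a hidden node, it receives a fresh sample. For a finding, it receives the number $\mathbf{Pr}[W_i=w_i\mid\pi(W_i)]$.

OUTPUT: A number that, with probability at least $1-\delta$, is within relative error $\epsilon$ of $\mathbf{Pr}[\mathcal W=w]$.

As in [10], a posterior probability is a ratio of two such quantities, with the hypothesis treated as one more finding. Calls are the natural cost when the mechanisms are expensive simulators or experiments.

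Let $Q(G,\mathcal W,\sigma)$ be the least number of calls with which a randomized algorithm solves all instances on $(G,\mathcal W)$ for $\epsilon=1/2$ and $\delta=1/3$. The *simulation exponent* is
$$\kappa(G,\mathcal W)=\limsup_{\sigma\to\infty}\frac{\log Q(G,\mathcal W,\sigma)}{\log\sigma}.$$
The bounded-variance algorithm shows that $\kappa\le k$.

A hidden node *reaches* a finding if a directed path leads from the former to the latter through hidden nodes only. The *reach* $D$ is the largest number of findings reached by one hidden node. We assume that $D\ge1$. Let $\kappa(D,k)$ be the supremum of $\kappa$ over graphs with $k$ findings and reach at most $D$. Our main result is that, for all $1\le D\le k$,
$$\left\lfloor\sqrt{(D-1)k}\right\rfloor\ \le\ \kappa(D,k)\ \le\ 1+\sqrt{(D-1)k}. \tag{1}$$

Several earlier methods improve on likelihood weighting, among them adaptive importance sampling [5] and sequential Monte Carlo for graphical models [16, 17]. The closest to ours are tensor Monte Carlo [1] and product-form estimators [15]. They draw a list of samples for each variable and average over all combinations. With lists of length $K$, a general factor with $r$ arguments is evaluated $K^r$ times. If every pair of findings has its own hidden parent, then $D=2$ but $r=k-1$, and the exponent is again linear in $k$. We know of no earlier guarantee with an exponent sublinear in $k$, even for $D=2$.

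We also give results for individual graphs. The *overlap graph* $H$ joins two findings when some hidden node reaches both. Its *block number* is the largest $b$ for which $H$ has $b$ vertices no two of which can be separated by deleting fewer than $b$ other vertices [20]. We prove that $(n\sigma)^{O(1)}$ calls suffice for a class of graphs, with any number of findings, if and only if its block numbers are bounded.

## 2 Independent Versus Recombined Samples

Each finding can favor a region of the hidden space by a factor $\sigma$. A region of prior probability $\sigma^{-k}$ can therefore carry much of the posterior, and an algorithm must account for about $\sigma^k$ configurations. It need not simulate them one at a time.

Suppose that the hidden variables are independent, and draw $\sigma^{a_v}$ samples of variable $v$, where $\sum_v a_v=k$. The combinations form a grid of $\sigma^k$ points. Call the sum of the $a_v$ over the arguments of a finding its *load*. A finding of load $\ell$ can be tabulated on the whole grid with $\sigma^\ell$ evaluations.

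The loads sum to at most $Dk$, by the double counting familiar from Shearer's inequality [6]. Hence at most $\sqrt{Dk}$ findings have load above $\sqrt{Dk}$. We can tabulate all the others, and treat these few by rejection sampling. Both steps cost about $\sigma^{\sqrt{Dk}}$.

The difficulty is that the right list sizes are unknown, and differ from one part of the posterior to another. A grid of the wrong shape gives an estimate of enormous variance. We prove that a typical posterior configuration is served well by *some* shape in a small family. We then choose shapes at random, and correct exactly for the unequal coverage that results.

## 3 Approximation with Few Findings

Logarithms are to base 2 unless marked otherwise. For a vector $a$ and a set $U$, we write $a(U)=\sum_{v\in U}a_v$.

### 3.1 Bounded-Variance Algorithm

We first express the random variable scored in [10] as a function of independent inputs.

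A *seed* for a hidden node is a random table. For each instantiation of the node's parents, it holds an independent sample of the node. Given one seed per hidden node, fix $\mathcal W=w$ and read off the hidden values in topological order. Define
$$f_i=\mathbf{Pr}[W_i=w_i\mid\pi(W_i)]/l_i\in[1,\sigma]$$
at the resulting instantiation. Then $f_i$ depends only on the seeds of nodes that reach $W_i$.

Discard the nodes that reach no finding. Collect into one *source* the seeds of all nodes that reach the same set of findings. We obtain $m\le\min(n,k^D)$ independent sources. Write $y=(y_1,\dots,y_m)$ for their values and $P$ for their product distribution.

Source $v$ has a set $R_v$ of at most $D$ *readers*, and $f_i$ depends on $y_v$ only if $i\in R_v$. Put $R(U)=\bigcup_{v\in U}R_v$ and
$$F=\prod_{i=1}^k f_i,\qquad \mu=\mathbf E F,\qquad \nu(y)=P(y)F(y)/\mu .$$
The hidden values have the sampling distribution of likelihood weighting, so $\mathbf{Pr}[\mathcal W=w]=\mu\prod_i l_i$. It suffices to approximate $\mu\in[1,\sigma^k]$.

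To create an independent copy of a source, we start with empty tables. We fill each entry by a call when it is first needed, and store the result. Thus one *evaluation* of an $f_i$, on any combination of copies, costs at most $n$ calls.

### 3.2 Bounded-Variance Algorithm, Revisited

Define
$$s=\max_{t\in\{1,\dots,k\}}\min\left\{t,\ 1+\frac{(D-1)k}{t}\right\}\ \le\ 1+\sqrt{(D-1)k}. \tag{2}$$

A *shape* is a vector $N=(N_1,\dots,N_m)$ with entries in $\{1,2,4,\dots\}$ such that, for every set $U$ of sources,
$$N_U:=\prod_{v\in U}N_v\le\sigma^{|R(U)|}.$$
The number $L$ of shapes satisfies $1\le L\le(1+k\log\sigma)^m$. Finding $i$ is *heavy* for $N$ if $\prod_{v:\,i\in R_v}N_v>\sigma^s$, and is *light* otherwise.

A *fresh grid* of shape $N$ consists of a list of $N_v$ independent copies of each source $v$. Its points $y^j$, $j\in J$, are all the ways to take one entry from each list. A grid *planted at* $y$ is the same, except that the first entry of list $v$ is $y_v$. For either kind of grid, let
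$$\hat\mu=\frac1{|J|}\sum_{j\in J}F(y^j).$$

The *random-grid algorithm* never computes $\hat\mu$. It averages the outputs of the function `Trial` in Figure 1, and multiplies by a scale $\theta>0$. Section A.1 in the appendix explains how $\theta$ is chosen.

> **Function** `Race`(grid):
> 1. Tabulate every light finding on the grid. Let $t$ be the number of heavy findings.
> 2. For each $j\in J$, set $\bar F_j\leftarrow\sigma^t\prod_{i\text{ light}}f_i(y^j)$.
> 3. Draw from $\{\bot\}\cup J$, giving weight $\theta$ to $\bot$ and weight $\bar F_j/|J|$ to $j$.
> 4. If $\bot$ is drawn, return $\bot$.
> 5. If $j$ is drawn, evaluate the heavy findings at $y^j$. Return $y^j$ with probability $F(y^j)/\bar F_j$. Otherwise go to step 3.
>
> **Function** `Trial` (each grid has a new, uniformly random shape):
> 1. Run `Race` on a fresh grid. If the result is $\bot$, return $T=0$.
> 2. Otherwise let $y$ be the result. Run `Race` on independent grids planted at this same $y$, until $\bot$ is returned.
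> 3. Return the number $T$ of races run in step 2.

Figure 1: One trial of the random-grid algorithm.

The race adapts the two-coin method of [14]. Planting a retained sample among fresh ones is the device of particle Markov chain Monte Carlo [2], and $\bot$ plays the part of an artificial atom [3].

#### 3.2.1 Proof of the Square-Root Bound

**Lemma 1** *For every shape, at most $s$ findings are heavy.*

PROOF Let $I$ be the set of heavy findings, and suppose that $t=|I|\ge1$. Put $a_v=\log_\sigma N_v$ and $U=\{v:R_v\subseteq I\}$. By the definition of a shape, $\sum_va_v\le k$ and $a(U)\le t$. A source outside $U$ has at most $D-1$ readers in $I$. Therefore
$$ts<\sum_v a_v|R_v\cap I|\le(D-1)\sum_va_v+a(U)\le(D-1)k+t .$$
Thus $1+(D-1)k/t>s$, and (2) forces $t\le s$. □

**Lemma 2** *On any fixed grid, `Race` returns $\bot$ with probability $\theta/(\theta+\hat\mu)$, and returns point $j$ with probability $F(y^j)/(|J|(\theta+\hat\mu))$. It makes at most $k\sigma^s$ evaluations in expectation.*

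PROOF We have $F(y^j)\le\bar F_j\le\sigma^tF(y^j)$. Let $\bar\mu$ be the average of the $\bar F_j$. One pass through steps 3–5 returns $\bot$ with probability $\theta/(\theta+\bar\mu)$, and returns point $j$ with probability $F(y^j)/(|J|(\theta+\bar\mu))$. Normalizing gives the stated distribution.

Each pass ends the race with probability $(\theta+\hat\mu)/(\theta+\bar\mu)\ge\sigma^{-t}$. The expected number of evaluations is thus at most $(k-t)\sigma^s+t\sigma^t$, and $t\le s$ by Lemma 1. □

For a set $U$ of sources, let $F_U(y)$ be the conditional expectation of $F$ under $P$, given that the sources in $U$ have the values $y_U$. In a grid of shape $N$ planted at $y$, at most a fraction $1/N_U$ of the points use the planted entry in exactly the lists $U$. Hence
$$\mathbf E[\hat\mu\mid y,N]\le B_N(y):=\sum_U\frac{F_U(y)}{N_U}. \tag{3}$$

The next lemma is the main step. It says that a typical posterior configuration can be planted in some grid without greatly raising the grid's average.

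**Lemma 3** $\ \sum_y\nu(y)\min_NB_N(y)\le6^m\,m!\,\mu .$

PROOF Put $\phi(U)=\log_\sigma(F_U(y)/\mu)$, so that $\phi(\emptyset)=0$. The product of the $f_i$ with $i\notin R(U)$ is independent of the sources in $U$, and has mean at most $\mu$. Thus
$$\phi(U)\le|R(U)|. \tag{4}$$
For an ordering $\tau=(v_1,\dots,v_m)$ of the sources, let $U_j=\{v_1,\dots,v_j\}$ and $\Delta^\tau_{v_j}=\phi(U_j)-\phi(U_{j-1})$. Define
$$M(y)=\sum_{\tau}\sum_U\sigma^{\phi(U)-\Delta^\tau(U)}.$$

We first compute the mean of $M$ under $\nu$. Fix $\tau$ and $U$. The marginal of $\nu$ on $U$ is $\nu(y_U)=P(y_U)\sigma^{\phi(U)}$. The conditional probability of $y_v$ given the earlier sources is $\nu(y_v\mid y_{<v})=P(y_v)\sigma^{\Delta^\tau_v}$. Consequently,
$$\nu(y)\,\sigma^{\phi(U)-\Delta^\tau(U)}=\nu(y_U)\prod_{v\notin U}\nu(y_v\mid y_{<v}).$$
Sum the right side over the $y_v$ with $v\notin U$, in reverse order, and then over $y_U$. The result is 1. Hence $\sum_y\nu(y)M(y)=2^mm!$.

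Now fix $y$. Let $\mathcal P$ be the polytope of vectors $a\ge0$ that satisfy $a(U)\le|R(U)|$ for all $U$. We claim that
$$\min_{a\in\mathcal P}\ \max_U\ [\phi(U)-a(U)]\le\log_\sigma M(y). \tag{5}$$
By the minimax theorem, it suffices to find, for each probability distribution on sets $U$, an $a\in\mathcal P$ with $\mathbf E[\phi(U)-a(U)]\le\log_\sigma M(y)$.

Let $\lambda_v=\mathbf{Pr}[v\in U]$. Choose $\tau$ so that $\lambda_{v_1}\ge\dots\ge\lambda_{v_m}$, and set $\lambda_{v_{m+1}}=0$. Following Edmonds' greedy rule [12], take
$$a_{v_j}=|R(U_j)|-|R(U_{j-1})| .$$
This vector lies in $\mathcal P$, since each finding contributes one unit to the first source that it reads and nothing to the others. Summation by parts and (4) give
$$\mathbf E\,\Delta^\tau(U)=\sum_j(\lambda_{v_j}-\lambda_{v_{j+1}})\phi(U_j)\le\sum_j(\lambda_{v_j}-\lambda_{v_{j+1}})|R(U_j)|=\mathbf E\,a(U).$$
Therefore $\mathbf E[\phi(U)-a(U)]\le\mathbf E[\phi(U)-\Delta^\tau(U)]\le\log_\sigma M(y)$, which proves (5).

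Take an $a$ that attains the minimum in (5), and round each $\sigma^{a_v}$ down to a power of two. The result is a shape $N$ with $N_U\ge2^{-|U|}\sigma^{a(U)}$. Hence
$$B_N(y)\le\sum_U2^{|U|}\mu M(y)=3^m\mu M(y).$$
Averaging over $\nu$ completes the proof. □

**Theorem 4** *With probability at least $1-\delta$, the random-grid algorithm approximates $\mathbf{Pr}[\mathcal W=w]$ within relative error $\epsilon$. The number of calls is at most*
$$n\,\sigma^{s}\,(2mk\log\sigma)^{O(m)}\,\epsilon^{-2}\ln(2/\delta).$$
*In particular, $\kappa(D,k)\le s\le1+\sqrt{(D-1)k}$.*

PROOF Put $z=\mu/\theta$. Let $p(y)>0$ be the probability that a race returns $\bot$ on a grid of random shape planted at $y$. By Lemma 2,
$$p(y)=\frac1L\sum_N\mathbf E\left[\frac{\theta}{\theta+\hat\mu}\ \Big|\ y,N\right].$$

Each point of a fresh grid has distribution $P$. Conditioned on a given point being $y$, the grid is planted at $y$, up to the order of the lists. By Lemma 2 again, the first race of a trial returns $y$ with probability
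$$P(y)F(y)\cdot\frac1L\sum_N\mathbf E\left[\frac1{\theta+\hat\mu}\ \Big|\ y,N\right]=z\,\nu(y)\,p(y).$$
Given $y$, the output $T$ is geometric, with mean $1/p(y)$ and second moment at most $2/p(y)^2$. Thus
$$\mathbf ET=z,\qquad \mathbf ET^2\le2z\sum_y\frac{\nu(y)}{p(y)}.$$

Keep only the best shape in the formula for $p(y)$, and apply Jensen's inequality and (3). This gives
$$1/p(y)\le L\left(1+\min_NB_N(y)/\theta\right).$$
Put $\Gamma=4L\,6^mm!$. By Lemma 3,
$$\mathbf ET=z\quad\text{and}\quad\mathbf ET^2\le\Gamma z\qquad\text{whenever }z\le1. \tag{6}$$

A trial runs $1+z$ races in expectation. Whatever has happened before, each race costs at most $nk\sigma^s$ calls in expectation. Hence, for $z\le1$, a trial costs at most $2nk\sigma^s$ calls in expectation.

Section A.1 converts these facts into an approximation of $\mu$ that uses
$$O\big(nk\sigma^s\,\Gamma\,((k\log\sigma)^2+\epsilon^{-2})\ln(2/\delta)\big)$$
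calls in the worst case. Finally, $\Gamma\le(2mk\log\sigma)^{O(m)}$. □

#### 3.2.2 Discussion of the Random-Grid Algorithm

For constant $k$, the setting of [10], the overhead in Theorem 4 is polylogarithmic in $\sigma$, although of high degree. The algorithm still does arithmetic on up to $\sigma^k$ grid points per race. For binary nodes with polynomial-size tables, and for fixed $k$, $\epsilon$, and $\delta$, its expected running time is $n\sigma^s+\sigma^k$ up to logarithmic factors. The corresponding bound for the bounded-variance algorithm is $n\sigma^k$.

There is also a saving when $\sigma$ is constant and $k$ grows. In that case, the bounded-variance algorithm may need exponentially many calls.

**Corollary 5** *For fixed $D$ and $\sigma$, and for $k\ge2$, a relative approximation requires at most*
$$n\exp\!\big(O(k^{2D/(2D+1)}\log k)\big)\,\epsilon^{-2}\ln(2/\delta)$$
*calls.*

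PROOF Divide the findings into $g=\lceil k^{2/(2D+1)}\rceil$ groups of size at most $2k/g$. Merge the sources whose readers meet the same set of groups. There remain at most $g^D$ independent sources, each with at most $2Dk/g$ readers.

The proof of Theorem 4 uses only the independence of the sources and the bound on their reader sets. It therefore applies with $m\le g^D$ and $s\le1+k\sqrt{2D/g}$. Both quantities are $O(k^{2D/(2D+1)})$. □

## 4 Approximation with Many Findings

We now give an algorithm whose number of calls is polynomial in $k$ when the overlap graph is suitably sparse. It alternates product-form averaging [1, 15] with resampling, in the spirit of [16]. Its sample indices belong to the findings, rather than to the hidden variables.

To *eliminate* a batch $B$ of vertices from a graph, join all outside neighbors of $B$ to one another, and delete $B$. A *schedule* eliminates all of $H$ in successive batches. It has *width* at most $r$ if every vertex has fewer than $r$ neighbors just before its batch is eliminated. For example, a single batch has width one more than the maximum degree of $H$.

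### 4.1 Batch-Elimination Algorithm

Let $K=\lceil k\sigma\rceil$ and $[K]=\{1,\dots,K\}$. The algorithm maintains the set $E$ of findings not yet eliminated, and a division of the sources into *bundles*.

Bundle $v$ has a reader set $R_v\subseteq E$ that contains every finding of $E$ that depends on the bundle. For each index vector in $[K]^{R_v}$, it stores values for its sources and a weight $c_v$. Initially each source is a bundle, the stored values are independent copies, and all weights are 1. A vector $\alpha\in[K]^E$ selects one entry from each bundle. It thereby determines a configuration $y(\alpha)$ and a product of weights $c(\alpha)$.

To eliminate $B$, let $\mathcal V$ be the set of bundles with a reader in $B$, and let $A$ be the set of their readers outside $B$. For $\gamma\in[K]^A$ and $\beta\in[K]^B$, compute
$$h(\gamma,\beta)=K^{-|B|}\prod_{v\in\mathcal V}c_v\prod_{i\in B}f_i$$
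at the entries selected by $(\gamma,\beta)$. Independently for each $\gamma$, draw $\beta_\gamma$ with probability proportional to $h(\gamma,\cdot)$.

Replace $\mathcal V$ by one bundle with reader set $A$. Its entry $\gamma$ has weight $\sum_\beta h(\gamma,\beta)$, and holds the values selected by $(\gamma,\beta_\gamma)$. When $E$ is empty, output the product $Y$ of the remaining weights.

### 4.2 Proof of Polynomial Cost

**Theorem 6** *For every schedule, $\mathbf EY=\mu$ and $\mathbf EY^2\le e\mu^2$. If the width is at most $r$, then $O(nk\lceil k\sigma\rceil^r\epsilon^{-2}\ln(2/\delta))$ calls suffice for a relative approximation.*

PROOF By induction, the readers of each bundle form a clique in the current graph. When $i$ is eliminated, $f_i$ therefore depends on at most $r$ indices, and can be tabulated with $K^r$ evaluations. One run costs at most $nkK^r$ calls.

For $\alpha,\alpha'\in[K]^E$, let $g_i=\sigma$ if $\alpha_i=\alpha'_i$, and let $g_i=f_i(y(\alpha'))$ otherwise. Define
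$$\Phi=K^{-|E|}\sum_\alpha c(\alpha)\prod_{i\in E}f_i(y(\alpha)),$$
$$\Psi=K^{-2|E|}\sum_{\alpha,\alpha'}c(\alpha)c(\alpha')\prod_{i\in E}f_i(y(\alpha))\,g_i .$$
At the end, $\Phi=Y$ and $\Psi=Y^2$.

Averaging over the draws $\beta_\gamma$ turns the new $\Phi$ into the old one. Since initially $\mathbf E\Phi=\mu$, we get $\mathbf EY=\mu$.

We claim that an elimination does not increase $\Psi$ in conditional expectation. Consider a term $(\alpha,\alpha')$ of the new sum, and let $\gamma,\gamma'$ be the restrictions of $\alpha,\alpha'$ to $A$.

- If $\gamma\ne\gamma'$, the draws $\beta_\gamma$ and $\beta_{\gamma'}$ are independent.
- If $\gamma=\gamma'$, then $g_i=\sigma$ for every reader $i$ of the new bundle. The term does not depend on the values that this bundle supplies to $y(\alpha')$. We may therefore replace the second use of the draw by an independent copy.

In both cases, the expectation of the term is the sum over $\beta,\beta'$ of the old terms indexed by $((\alpha,\beta),(\alpha',\beta'))$, with one change: for $i\in B$, the factor $g_i$ is replaced by $f_i(y(\alpha',\beta'))$. That factor is at most $g_i$, so the claim follows.

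It remains to bound the initial $\mathbf E\Psi$. Fix $\alpha,\alpha'$, and let $S=\{i:\alpha_i=\alpha'_i\}$. A source with a reader outside $S$ supplies different copies to $y(\alpha)$ and $y(\alpha')$. Hence $\prod_{i\notin S}f_i(y(\alpha'))$ is independent of $y(\alpha)$, and its mean is at most $\mu$. The summand has expectation at most $\mu^2\sigma^{|S|}$. Averaging over $\alpha,\alpha'$ gives
$$\mathbf EY^2\le\mu^2\left(1+\frac{\sigma-1}K\right)^k\le e\mu^2 .$$
Take the median of $O(\ln(2/\delta))$ averages, each of $O(\epsilon^{-2})$ runs. □

## 5 Complexity of Simulation

We now prove lower bounds for all adaptive algorithms. In each construction the findings are binary, $w_i=1$, and $\mathbf{Pr}[W_i=1\mid\pi(W_i)]=f_i/(2\sigma)$ for a *weight* $f_i\in\{1,\sigma\}$. The probability of either value of a finding then varies by a factor of at most $\sigma$.

**Lemma 7** *Let $BN_0$ and $BN_c$, for $c\in\Sigma$, be networks on $(G,\mathcal W)$ with means $\mu_c\ge4\mu_0$. Suppose that each $BN_c$ differs from $BN_0$ only in rows of the findings' tables, and that each row is altered for at most one $c$. Then $Q(G,\mathcal W,\sigma)\ge|\Sigma|/3$.*

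PROOF A correct algorithm estimates the mean to be at most $3\mu_0/2$ with probability at least $2/3$ on $BN_0$. It does so with probability at most $1/3$ on $BN_c$. With the same randomness, the two runs agree until a row altered by $c$ is called. Thus the run on $BN_0$ calls such a row with probability at least $1/3$. Sum over $c$. □

Our constructions use two kinds of findings. *Checkers* reward consistency among separate hidden nodes. The posterior then behaves as though one hidden variable reached many *guards*. The guards reward one secret value of that variable.

**Theorem 8** *For $2\le D\le k$, let $t=\lfloor\sqrt{(D-1)k}\rfloor$. For all large $\sigma$, there is a two-level graph with $k$ findings and reach $D$ on which every algorithm needs $\Omega_k(\sigma^t)$ calls. This holds even if all nodes are binary and all hidden nodes are fair coins. Moreover, $\kappa(D,k)\ge t$.*

PROOF Put $d=D-1$ and $h=k-t$. Then $d\le t<k$, and $dk\ge t^2$ gives $dh\ge t(t-d)$. Let $q$ be the largest power of two such that
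$$q^{dh}\le2^{-h-2}\sigma^t .$$
Then $q^{dh}=\Omega_k(\sigma^t)$ and $q^{t-d}\le\sigma$. For large $\sigma$, we also have $q>t$.

Let $\mathcal C\subseteq\mathbb F_q^t$ be the Reed–Solomon code [18] formed by evaluating the polynomials of degree less than $d$ at $t$ distinct points. It has $q^d$ words, and any $d$ coordinates determine a word.

The hidden nodes encode a uniformly random $h\times t$ matrix over $\mathbb F_q$, with $\log q$ coins per entry. There are $h$ checkers and $t$ guards.

- Checker $i$ has row $i$ as its parents. Its weight is $\sigma$ if that row lies in $\mathcal C$, and is 1 otherwise.
- Guard $j$ has columns $j,\dots,j+d-1$, taken modulo $t$, as its parents.

Each coin has one checker and $d$ guards as children, so the reach is $D$.

In $BN_0$, every guard has weight 1. Let $\Sigma=\mathcal C^h$. In $BN_c$, a guard has weight $\sigma$ exactly when its columns agree with those of the matrix $c$. Those columns determine $c$, so each table row is altered for at most one $c$.

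The rows of the matrix are independent, and $\sigma q^{d-t}\ge1$. Thus
$$\mu_0=\big(1+(\sigma-1)q^{d-t}\big)^h\le(2\sigma q^{d-t})^h .$$
The event that the matrix equals $c$ shows that $\mu_c\ge\sigma^{h+t}q^{-ht}$. Hence
$$\mu_c/\mu_0\ge2^{-h}\sigma^tq^{-dh}\ge4 .$$
By Lemma 7, at least $q^{dh}/3$ calls are needed.

If we use one $q$-valued node per matrix entry, the graph does not depend on $\sigma$. The same proof then gives $\kappa(D,k)\ge t$. □

Theorems 4 and 8 prove (1), the lower bound being trivial for $D=1$. When $(D-1)k$ is a positive perfect square $t^2$, they are closer still, since $s=t+1/(t+1)$. For example, with 100 findings and reach 2, the optimal exponent lies between $10$ and $10.1$.

The lower bound also applies to posterior probabilities. Add a fair coin $X$ as a parent of the guards, treat it as the hypothesis, and let the guards reward $c$ only when $X=1$. Then $\mathbf{Pr}[X=1\mid\mathcal W=w]$ is $1/2$ in $BN_0$, and is at least $4/5$ in $BN_c$. The argument of Lemma 7 applies to estimates with absolute error $1/10$.

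We next treat an arbitrary fixed graph. Here the lower bounds use many-valued hidden nodes with unrestricted conditional probabilities.

**Theorem 9** *If $(G,\mathcal W)$ has reach $D$ and its overlap graph has block number $b$, then*
$$\max\{D,\ \lfloor\sqrt b\rfloor-1\}\ \le\ \kappa(G,\mathcal W)\ \le\ \min\{s,\ 2b^2\}.$$

PROOF The upper bounds follow from Theorems 4 and 6 and from Lemma 11 in the appendix.

For the lower bounds, we place independent uniform symbols from $[q]$ at hidden nodes. The value of a hidden node consists of its own symbols and the values of its hidden parents. A finding can then read, along a fixed path, any symbol placed at a node that reaches it.

To show that $\kappa\ge D$, take $q=\lfloor\sigma^D/4\rfloor$ and place one symbol at a node that reaches $D$ findings. In $BN_0$, all weights are 1. In $BN_c$, those $D$ findings have weight $\sigma$ when the symbol equals $c$. Then $\mu_c\ge\sigma^D/q\ge4\mu_0$, and Lemma 7 applies.

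Now let $t=\lfloor\sqrt b\rfloor-1$, assume that $t\ge1$, and put $h=t^2$. Since $t+h\le b$, we can choose $t$ guards and $h$ checkers from an inseparable set of $b$ findings.

For each guard $g$, there are paths $P_{gi}$ in $H$, one to each checker $i$, that avoid the other guards and meet only at $g$. If there were not, Menger's theorem would give fewer than $h$ vertices that, together with the other $t-1$ guards, separate $g$ from some checker. That would contradict inseparability. No checker is interior to any of these paths.

For each path $P_{gi}$ and each of its edges, place a new symbol at a hidden node that reaches both ends of the edge. Assign equations as follows.

- Each interior vertex of a path equates the symbols on its two path edges.
- Each checker equates the last symbols of its $t$ paths, using $t-1$ equations.

A finding $j$ that is not a guard thus has $e_j\le t$ equations. Give it weight $\sigma$ if they all hold, and weight 1 otherwise. The equations form a forest on the symbols, with one component per checker. They therefore hold independently, each with probability $1/q$.

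In $BN_0$, the guards have weight 1. For $c\in[q]^h$, guard $g$ has weight $\sigma$ in $BN_c$ exactly when the first symbol of $P_{gi}$ equals $c_i$ for every $i$. Each table row is altered for at most one $c$.

For large $\sigma$, let $q$ be the largest integer with $q^h\le2^{-k-2}\sigma^t$. Then $q^t\le\sigma$. With products taken over the findings other than guards,
$$\mu_0\le\prod_j2\sigma q^{-e_j},\qquad\mu_c\ge\sigma^tq^{-h}\prod_j\sigma q^{-e_j}\ge4\mu_0 .$$
Lemma 7 gives $Q\ge q^h/3=\Omega_k(\sigma^t)$. □

**Corollary 10** *(1) We have $\kappa(G,\mathcal W)=k$ if some hidden node reaches every finding, and $\kappa(G,\mathcal W)\le k-1$ otherwise. (2) A class of pairs $(G,\mathcal W)$ satisfies $Q(G,\mathcal W,\sigma)\le(n\sigma)^{O(1)}$, uniformly over the class and over $\sigma\ge2$, if and only if its overlap graphs have bounded block number.*

PROOF If $D=k$, Theorem 9 gives $\kappa=k$. If $D<k$, every term of the maximum in (2) is at most $k-1$. This proves the first statement.

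If the block numbers are bounded, Theorem 6 and Lemma 11 give a polynomial bound. Conversely, a bound $(n\sigma)^C$ implies that $\kappa\le C$ for every member of the class. Theorem 9 then gives $b<(C+2)^2$. □

## 6 Conclusions

The $\sigma^k$ simulations of the bounded-variance algorithm are necessary only when all findings share a hidden cause. In general, the worst-case exponent is $\sqrt{(D-1)k}$, up to an additive 1. With many findings, the block number of the overlap graph decides whether polynomially many calls suffice. These results are consistent with the **NP**-hardness theorem of [10], because our algorithms may do exponential arithmetic between calls.

Two gaps remain. For an individual graph, Theorem 9 determines the exponent only up to a polynomial. For constant $\sigma$ and growing $k$, we do not know whether the power of $k$ in Corollary 5 can be reduced to $1/2$.

## Appendix

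### A.1: Choice of Scale

Let $\ell=\lfloor k\log\sigma\rfloor+1$. Start with $\theta=\sigma^k$, so that $z=\mu/\theta\le1$. In each round, average $640\ell\Gamma$ trials. If the average is below $3/8$, halve $\theta$ and start another round. Otherwise stop.

Call a round *bad* if its average differs from $z$ by more than $1/8$. While $z\le1$, Chebyshev's inequality and (6) bound the probability of a bad round by $1/(10\ell)$. A round that is not bad halves $\theta$ only if $z<1/2$, and stops only if $z\ge1/4$. Since $\mu\ge1$, with probability at least $9/10$ the search stops within $\ell$ rounds, none of them bad, with $1/4\le z\le1$.

Now average $\lceil40\Gamma/\epsilon^2\rceil$ new trials, and multiply by $\theta$. By (6), the variance of a trial is at most $4\Gamma z^2$. The relative error therefore exceeds $\epsilon$ with probability at most $1/10$.

Up to the end of the procedure, or of its first bad round, the expected number of calls is at most
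$$C=2nk\sigma^s\big(640\ell^2\Gamma+\lceil40\Gamma/\epsilon^2\rceil\big).$$
Abort after $20C$ calls, or if the search has not stopped after $\ell$ rounds. By Markov's inequality, the procedure still succeeds with probability at least $3/4$. The median of $O(\ln(2/\delta))$ independent repetitions succeeds with probability at least $1-\delta$.

For the running time in Section 3.2.2, also abort after $20C/(nk\sigma^s)$ races. By the same argument, the success probability of one repetition remains at least $7/10$, which suffices.

### A.2: Graphs of Bounded Block Number

In a tree decomposition, an *adhesion set* is the intersection of two adjacent parts. The *torso* of a part is its induced subgraph, with each adhesion set in the part made into a clique. We use the following theorem of Weißauer, which makes quantitative a result of Dvořák [11].

STRUCTURE THEOREM [20, Theorem 1(i)]: *Let $b\ge2$. A graph of block number at most $b$ has a tree decomposition in which every adhesion set has at most $b$ vertices, and every torso has at most $b$ vertices of degree $2b(b-1)$ or more.*

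**Lemma 11** *A graph of block number $b$ has a schedule of width at most $2b^2$.*

PROOF If $b=1$, the graph has no edges, and the claim is immediate. Otherwise, root the decomposition given by the Structure Theorem, and process children before parents. At a part $V$, let $A$ be its adhesion set with its parent, or the empty set at the root.

We maintain the following invariant. Once a subtree is processed, all its vertices outside its top adhesion set are eliminated, and all surviving edges that it added lie inside that set. When we arrive at $V$, the current neighbors of a vertex of $V\setminus A$ are therefore among its neighbors in the torso.

First eliminate, as one batch, the vertices of $V\setminus A$ whose torso degree is less than $2b(b-1)$. At most $b$ vertices of $V\setminus A$ remain. Their neighbors lie among themselves and in $A$, so each has fewer than $2b$ neighbors. Eliminate them as a second batch. This restores the invariant, and both batches respect the width $2b^2$. □
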